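# How Many Target Labels Is a Causal Diagram Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal diagram can tell a learner how to predict in a new domain without any labels from that domain. We determine how many labeled target samples it takes to do as well without the diagram. Consider nonparametric structural causal models with $d$ features, at most $k$ shifted mechanisms, and confounded components of size at most $c$. With $n$ target samples, the minimax regret against the best invariant or graph-surgery predictor is of order
$$\min\Big\{1,\ \frac{d\log(1+u)+cu}{n}\Big\},\qquad u=\min\{kc,\,d+1\}.$$
Without hidden confounding, the diagram is thus worth $\Theta(d\log(1+k)/\epsilon)$ labels at accuracy $\epsilon$. With hidden confounding, a single shifted variable makes it worth $\Theta(d^2/\epsilon)$ labels, and no way of using a diagram is worth more. Invariant feature sets account for only $\Theta(d/\epsilon)$. The lower bounds hold for binary variables, even if the learner knows the source distribution, the shifted variables and the target feature distribution. Under a standard cryptographic assumption, no efficient learner can match even the best invariant predictor without causal knowledge.

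## 1 Introduction

Suppose that a source distribution $P$ and a target distribution $Q$ over features $X_1,\dots,X_d$ and a label $Y$ come from the same causal model, except that the mechanisms of a set $S$ of features have changed. Given the causal graph and $S$, one can read off sets $I$ for which $\mathbb E[Y\mid X_I]$ is the same in both domains [2, 3, 4]. One can often do better by *graph surgery*, which predicts with an interventional regression $\mathbb E[Y\mid \mathrm{do}(X_S),X_B]$ [5]. Both kinds of predictor are computed from the source alone.

Diagrams are hard to obtain, and labeled target data can take their place. Kostin, Jalaldoust, Bareinboim, Kpotufe and Yang [1] study this trade-off. They represent causal knowledge by a collection of feature subsets and aggregate the corresponding source models on a target sample. They ask when such knowledge gives a faster rate than any learner could achieve without it. Their results concern linear regression, where target-only least squares already has rate $d/n$, and their lower bounds concern two candidates. This leaves the general question open:

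*How many target labels does a learner with no causal knowledge need in order to match one that knows the diagram?*

We answer it in the minimax sense, up to universal constants, without restricting the form of the mechanisms. Let $k$ bound the number of shifted mechanisms and let $c$ bound the size of a confounded component, so that $c=1$ when there is no hidden confounding. Put
$$\Psi=\Psi(d,k,c):=d\log(1+u)+cu,\qquad u:=\min\{kc,\,d+1\}.\tag{1}$$
Our main result is that $\Theta(\Psi/\epsilon)$ labels are necessary and sufficient to come within $\epsilon$ of the oracle. The table shows the resulting hierarchy.

| What the oracle uses | Labels needed to match it |
|---|---|
| The best invariant feature set | $\Theta(d/\epsilon)$ |
| Graph surgery, no confounding, $k$ shifts | $\Theta(d\log(1+k)/\epsilon)$ |
| Graph surgery, arbitrary confounding, any $k\ge1$ | $\Theta(d^2/\epsilon)$ |
| Any learner that is given the diagram | $O(d^2/\epsilon)$ more than that learner uses |

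- **Upper bound.** There are $e^{\Theta(d^2)}$ diagrams even for $k=c=1$. We show that they yield only $e^{O(\Psi)}$ predictors for a given source. Aggregating these predictors achieves the rate without knowledge of $k$ or $c$.

- **Lower bound.** This is the main work. We construct $e^{\Omega(\Psi)}$ causal models that generate the same strictly positive source and the same target features. Each diagram identifies its own Bayes-optimal target predictor, and these predictors are far apart. The bound survives $\Omega(\Psi)$ bits of arbitrary expert advice.

- **Sparse graphs and computation.** For graphs of degree four and a single shift, the dimension dependence is at most logarithmic without confounding and at least linear with it. Matching the best invariant predictor is also at least as hard as learning parity with noise.

The three scales have a simple explanation. An invariant predictor is described by one feature set. Without confounding, a surgery predictor is described by up to $k$ sets, which are nested because they are prefixes of one causal order. With confounding, one intervention can make the correct feature set different in each of $\Theta(d)$ subpopulations, with no relation between these sets.

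### 1.1 Related work

**Causal domain adaptation with target labels.** The closest work besides [1] is that of Jalaldoust and Bareinboim [6]. In a sequential model with $T$ variables and no confounding, they enumerate causal structures and select one on held-out target data, at a cost of $O(\sqrt{T^3\log T/n})$. Their structures also encode the reuse of mechanisms across positions, so the two settings differ. Our Proposition 3.3 is their enumeration idea combined with fast-rate aggregation. Ha and Chen [7] prove minimax bounds for anticausal linear models, and Wu et al. [8] compare the two causal directions in parametric models. We know of no earlier matching bounds for the cost of an unknown diagram in nonparametric models.

**What observational data leave undetermined.** Guo and Perković [9] enumerate the possible total effects in a Markov equivalence class. Emadi [10] shows that quadratically many bits can be needed to specify all single-variable interventional distributions, given the observational one. Our quadratic bound concerns one fixed intervention and one label. It requires a positive source from which the diagram identifies the predictor, and it is a bound on approximate prediction.

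**Computational barriers.** Gu et al. [11] prove NP-hardness of finding invariant sets in linear models. Zhou et al. [12] give a conditional barrier to recovering an invariant subspace. Our hardness result allows target labels and an arbitrary output predictor.

**Tools.** We use $Q$-aggregation [13] and the factorization of Tian and Pearl [14]. The classical lower bound for aggregation [15] chooses the dictionary freely, so it does not apply to predictors that must all derive from one source. Hiding a dependence behind products of latent coins is a technique developed by Evans [16]. Our nested construction uses secret sharing from linear codes [17].

## 2 Setting

### 2.1 Supervised domain adaptation

The variables $V=(X_1,\dots,X_d,Y)$ take values in finite sets, and $|Y|\le1$. No bound depends on the sizes of these sets. We assume throughout that $P(v)>0$ for all $v$, as is customary in causal identification.

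The target risk is $R_Q(h)=\mathbb E_Q(h(X)-Y)^2$. It is minimized by $h_Q=\mathbb E_Q[Y\mid X]$, and the excess risk is $\mathcal E_Q(h)=\|h-h_Q\|^2_{L^2(Q_X)}$. The *subset models* are $h_{I,P}=\mathbb E_P[Y\mid X_I]$ for $I\subseteq[d]$. Such a model is *invariant* if $P(Y\mid X_I)=Q(Y\mid X_I)$.

A learner receives $P$ and $n\ge1$ independent samples from $Q$. Giving it $P$ exactly isolates the cost in target labels and strengthens the lower bounds. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. A *coin* is a uniform element of $\{\pm1\}$.

### 2.2 Causality primer

A structural causal model (SCM) sets $V_i=f_i(V_{\mathrm{pa}(i)},U_i)$, where each $U_i$ is a subset of a family of independent exogenous variables. Its graph $G$ is acyclic. It has directed edges from $\mathrm{pa}(i)$ to $i$, and a bidirected edge between any two vertices that share an exogenous variable.

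The connected components under bidirected edges are called *districts*, or confounded components. We write $G[C]$ for an induced subgraph. A subset of $C$ is *ancestral* in $G[C]$ if it contains all its parents in $G[C]$.

For $C\subseteq V$, define the kernel
$$q_C(v)=P(v_C\mid \mathrm{do}(v_{V\setminus C}))=\Pr\big(f_i(v_{\mathrm{pa}(i)},U_i)=v_i\text{ for all }i\in C\big).$$
It depends only on the values of $C$ and its parents. Also $q_V=P$ and $q_C\ge P>0$.

**Lemma 2.1** (Tian and Pearl [14]).

(a) If $C'$ is ancestral in $G[C]$, then $q_{C'}=\sum_{v_{C\setminus C'}}q_C$.

(b) The kernel $q_C$ is the product of the $q_D$ over the districts $D$ of $G[C]$. For any topological order of $G[C]$, each such district satisfies $q_D=\prod_{i\in D}q_{C_{\le i}}/q_{C_{<i}}$, where $C_{\le i}$ and $C_{<i}$ are initial segments.

A set is *reachable* if it can be obtained from $V$ by repeatedly passing to an ancestral subset or to a union of districts of the current induced subgraph. Lemma 2.1 then expresses its kernel in terms of $P$.

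The target $Q$ arises by replacing the mechanisms of a *shift set* $S$ of features with arbitrary new ones. We call $(G,S)$ the *diagram*.

### 2.3 The collection available to the oracle

For $B\subseteq V\setminus(S\cup\{Y\})$, the *surgery predictor* [5] is $h^{\mathrm{do}}_B(x)=\mathbb E_P[Y\mid\mathrm{do}(x_S),x_B]$. It is the same in both domains. Let $A$ consist of $B\cup\{Y\}$ and its ancestors in $G[V\setminus S]$. By Lemma 2.1,
$$h^{\mathrm{do}}_B(x)=\frac{\sum_{v_{A\setminus B}}y\prod_Dq_D(v)}{\sum_{v_{A\setminus B}}\prod_Dq_D(v)},\tag{2}$$
where $D$ ranges over the districts of $G[A]$.

Link two districts $D,D'$ if $D\cup\mathrm{pa}(D)$ and $D'\cup\mathrm{pa}(D')$ share a variable of $A\setminus B$. A district is *relevant* if it contains $Y$ or is joined to the district of $Y$ by a chain of links. The other factors cancel from (2). We call $h^{\mathrm{do}}_B$ *identified* if every relevant district is reachable. This is the criterion behind the standard complete algorithms for conditional effects [18, 19], although our proofs need only the definition.

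The *full* surgery predictor takes $B$ to be all unshifted features. Its relevant districts are those containing $Y$ or a child of $Y$. If the shift replaces the variables in $S$ by independent coins, then $Q=2^{-|S|}q_{V\setminus S}$, so the full surgery predictor equals $h_Q$.

**Definition 2.2.** For $1\le k\le d$ and $1\le c\le d+1$, let $\mathcal C(d,k,c)$ be the class of problems $(P,Q,G,S)$ with $|S|\le k$ in which every district of $G$ that meets $S$ has at most $c$ vertices. Let $\mathcal O(P,G,S)$ consist of all subset models and all identified surgery predictors. The minimax regret is
$$\mathfrak M_n(d,k,c)=\inf_{\hat h}\ \sup_{\mathcal C(d,k,c)}\Big[\mathbb E R_Q(\hat h)-\min_{h\in\mathcal O(P,G,S)}R_Q(h)\Big],$$
where the infimum is over learners that are not given the diagram.

## 3 Main results

### 3.1 Adaptive procedure

The procedure rests on the fact that most of a diagram has no effect on its predictors.

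**Lemma 3.1** (Compression). From $P$, $k$ and $c$ one can compute a set $\mathcal H_{k,c}$ of $[-1,1]$-valued functions with $\log|\mathcal H_{k,c}|\le14\Psi$. This set contains $\mathcal O(P,G,S)$ for every problem in $\mathcal C(d,k,c)$ with source $P$.

**Algorithm 1.** The input is $P$ and a target sample with empirical risk $\hat R$. The parameter $\beta$ is a sufficiently large universal constant.

1. Compute $\mathcal H_{k,c}$ for all $k$ and $c$.
2. On their union, define the prior $\pi(h)\propto\sum_{k,c}2^{-k-c}\,\mathbf 1\{h\in\mathcal H_{k,c}\}/|\mathcal H_{k,c}|$.
3. Return $\tilde h=\sum_h\theta_hh$, where the probability vector $\theta$ minimizes
$$\tfrac12\hat R\Big(\sum_h\theta_hh\Big)+\tfrac12\sum_h\theta_h\hat R(h)+\frac\beta n\sum_h\theta_h\log\frac1{\pi(h)}.$$

### 3.2 Adaptation guarantees

**Theorem 3.2** (Upper bound). For all $k,c$, every problem in $\mathcal C(d,k,c)$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
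$$R_Q(\tilde h)-\min_{h\in\mathcal O(P,G,S)}R_Q(h)\lesssim\frac{\Psi(d,k,c)+\log(1/\alpha)}{n}.$$
The expectation of the left-hand side is $\lesssim\min\{1,\Psi/n\}$.

The theorem needs no margin condition, minimum sample size or bound on the magnitude of the shift. An informed learner might use the diagram in some other way, for example to decide what to re-estimate on the target. The next statement covers all such uses.

**Proposition 3.3** (Arbitrary informed learners). Let $\mathcal A$ be any learner with outputs in $[-1,1]$ that uses the diagram, any source and unlabeled data, and $n_0$ target labels. There is a learner $\hat h$ that uses the same data and $n$ further target labels, but not the diagram, such that on every problem
$$\mathbb ER_Q(\hat h)-\mathbb ER_Q(\mathcal A)\lesssim d^2/n.$$

We prove these statements in Appendix A.1.

### 3.3 Lower bounds

**Theorem 3.4** (Lower bound). There is a universal $\gamma>0$ with the following property. For all $d\ge3$ and all $k,c,n$, there is a finite family of problems in $\mathcal C(d,k,c)$ with $\{\pm1\}$-valued variables such that:

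1. All members have the same $P$, $S$ and $Q_X$, and all their districts have at most $c$ vertices.
2. The shift replaces the variables in $S$ by independent coins, and $|Q/P-1|\le3/4$.
3. In each member, $h_Q$ is an identified surgery predictor.
4. Every learner has $\mathbb E\,\mathcal E_Q(\hat h)\ge\gamma\min\{1,\Psi/n\}$ on some member. This holds even if the learner knows the family and receives $\lfloor\gamma\Psi\rfloor$ bits that depend arbitrarily on the true member.

We prove Theorem 3.4 in Appendices A.2 to A.5. On these problems, a learner with the diagram has zero excess risk and needs no target data. Together, the two theorems give the rate.

**Corollary 3.5** (The value of a diagram). For all $d\ge3$ and all $k,c,n$,
$$\mathfrak M_n(d,k,c)\asymp\min\Big\{1,\frac{d\log(1+u)+cu}{n}\Big\}.$$

Taking $k=1$ and $c=d+1$ shows that Proposition 3.3 is sharp. In this case item 4 also limits the value of partial knowledge. A causal order, the partition into districts, the parents of $Y$ and the best invariant set take $O(d\log d)$ bits in total. For large $d$, revealing all of them leaves the rate at $d^2/n$.

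The lower bound also does not depend on a failure of faithfulness.

**Proposition 3.6** (Faithful sources). A lower bound of order $\min\{1,\Psi/n\}$ holds on a family in $\mathcal C(d,k,c)$ with common $P$ and $S$, in which $P$ is faithful to every graph and every $h_Q$ is an identified surgery predictor.

The graphs in this family are Markov equivalent, so recovering the equivalence class does not improve the rate. We do not claim that $Q_X$ is exactly common here. The proof is in Appendix A.6.

## 4 Benefits of a diagram beyond invariance

### 4.1 A toy causal example

The quadratic term comes from the following model. From here on, densities are taken relative to the uniform distribution.

Fix $0<\rho\le1/4$ and let $g(w)=\rho\,\mathrm{sign}(w_1+\dots+w_m)$ on $\{\pm1\}^m$, with $\mathrm{sign}(0)=0$. For $I\subseteq[m]$, let $g_I$ be the average of $g$ over the coordinates outside $I$. The features are $W\in\{\pm1\}^m$ and three signs $M,Z,T$. Let $Y,U,U',K$ be independent coins, of which only $Y$ is observed, and put $\xi=UU'$. The mechanisms are
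$$
\begin{aligned}
&M=UK,\qquad Z=MU',\\
&W\text{ has density }1+2\xi\,(g(w)-g_I(w)),\\
&T\text{ has mean }Y\,\big(g_I(W)+ZK/2\big).
\end{aligned}\tag{3}
$$
For either value of $\xi$, the subvector $W_I$ is uniform. We can therefore generate $W$ from a seed shared by its coordinates, in such a way that only the coordinates outside $I$ read $U$ and $U'$.

The directed edges are $M\to Z\to T$, $Y\to T$ and $W_I\to T$. The bidirected edges are $M\leftrightarrow T$, those within $W$, and $M\leftrightarrow W_l\leftrightarrow Z$ for $l\notin I$.

**The source does not depend on $I$.** In the source $ZK=\xi$, and $M,Z,\xi$ are independent coins. The joint density is
$$\mathbb E_\xi\big[(1+2\xi(g-g_I))\,(1+yt(g_I+\xi/2))\big]=1+yt\,g(w).\tag{4}$$

**The target does.** Replace $M$ by a fresh coin. Then $M,Z,\xi$ are still independent coins, and $K$ now affects only $T$. Averaging over $K$ and $\xi$ gives the density
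$$1+yt\,g_I(w).\tag{5}$$
The features are thus uniform in both domains, and $h_Q(x)=t\,g_I(w)$.

**The diagram identifies $h_Q$.** The relevant districts are $\{Y\}$, which is a district of $G$, and $\{T\}$. The latter is reached through
$$\{M,Z,T\}\cup W\ \supseteq\ \{M,Z,T\}\cup W_I\ \supseteq\ \{M,T\}\cup W_I\ \supseteq\ \{T\}\cup W_I\ \supseteq\ \{T\}.\tag{6}$$
The first set is a union of districts of $G$. The steps then alternate between ancestral subsets and unions of districts. They remain valid if $M$ is confounded with every coordinate of $W$.

This model hides $m$ bits. In Appendix A.3, $m$ copies of $(Z,T)$ share one $M$ and one $W$, and each copy has its own set $I$. That hides $m^2$ bits using $O(m)$ variables and one intervention.

### 4.2 Invariance, sparse graphs and computation

In *learning parity with noise* (LPN) [20], one must recover $a\in\{0,1\}^m$ from samples $(\omega,\eta)$. Here $\omega$ is uniform on $\{\pm1\}^m$, and the sign $\eta$ has conditional mean $\frac14\prod_{j:a_j=1}\omega_j$. The LPN assumption is that no randomized polynomial-time algorithm succeeds with probability at least $1/3$ for every $a$.

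**Theorem 4.1.** Let $d\ge6$ and $|S|=1$. Consider either the class of graphs without bidirected edges, or the class of graphs in which every vertex has at most four neighbors.

(a) In either class, the minimax regret against the best invariant subset model is of order $\min\{1,d/n\}$. In the hard instances, that model equals both $h_Q$ and the full surgery predictor $Q$-almost surely, and the latter is identified.

(b) Under the LPN assumption, in neither class does a polynomial-time learner with efficiently evaluable output achieve expected regret at most $1/512$.

(c) If there are no bidirected edges and every vertex has at most $\delta\ge1$ parents, expected regret $\lesssim\delta\log(d)/n$ against the full surgery predictor is achievable.

We prove Theorem 4.1 in Appendix A.7. By (a) and (c), confounding makes the diagram of a sparse model exponentially more valuable. By (b), the enumeration of subsets in [1] has no efficient replacement for general nonlinear models.

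## 5 Outlook

In the worst case, target labels replace a causal diagram at the rate given by (1). Under extensive confounding, invariant sets carry only a fraction of order $1/d$ of this value. A particular source may of course be much easier than our constructions.

Two questions remain. Theorem 3.2 treats $P$ as known, whereas Proposition 3.3 does not, and the optimal joint dependence on the source and target sample sizes is open. For confounded graphs of bounded degree, Theorem 4.1 gives a lower bound of order $d/\epsilon$ labels, while counting diagrams gives an upper bound of order $d\log(d)/\epsilon$.

## Appendix A. Deferred proofs

### A.1 Upper bounds

**Proof of Lemma 3.1.** Fix a diagram and an identified $h_B^{\mathrm{do}}$. Let $\Delta_1,\Delta_2,\dots$ be the districts of $G$ that meet $S$, and let $\Delta$ be their union, so that $|\Delta|\le u$. Fix a topological order of $G$. Let $\tau(i)\in\{0,\dots,u\}$ count the vertices of $\Delta$ that come no later than $i$. Let $\Gamma$ be the union of the relevant districts contained in $\Delta$.

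We claim that $P$ and the record
$$\big((G[\Delta_j])_j,\ \tau,\ A,\ B,\ \Gamma\big)$$
determine $h_B^{\mathrm{do}}$.

The predecessors of $i\in\Delta$ are exactly the vertices $l$ with $\tau(l)<\tau(i)$. Lemma 2.1(b) therefore gives
$$q_{\Delta_j}=\prod_{i\in\Delta_j}P\big(v_i\mid v_{\{l:\tau(l)<\tau(i)\}}\big),\qquad q_{V\setminus\Delta}=P\Big/\prod_jq_{\Delta_j}.$$
Since $S\subseteq\Delta$, the set $A\setminus\Delta$ is ancestral in $G[V\setminus\Delta]$. Lemma 2.1(a) yields $q_{A\setminus\Delta}$, which is the product of all the factors in (2) that lie outside $\Delta$.

The relevant districts inside $\Delta$ are the bidirected components of $\Gamma$. Such a district $D$ lies in one $\Delta_j$. Take a sequence of sets that reaches $D$ from $V$, and intersect each set with $\Delta_j$. Ancestral subsets remain ancestral, and unions of districts remain unions of districts. So $D$ can be reached from $\Delta_j$ within $G[\Delta_j]$, and $q_D$ can be computed from $q_{\Delta_j}$ and $G[\Delta_j]$.

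The remaining factors in (2) are irrelevant. They share no summation variable with the relevant ones, so replacing them by $1$ leaves the ratio unchanged. This proves the claim.

Let $\mathcal H_{k,c}$ consist of the $2^d$ subset models and the output of this computation for every record that arises from a diagram allowed in $\mathcal C(d,k,c)$. Any choices in the computation are made by a fixed rule. Even if a record is incompatible with $P$, its output is a positively weighted average of values of $y$, so it lies in $[-1,1]$.

Put $p=d+1$. There are at most $16^p$ choices of $(\Delta,A,B,\Gamma)$ and $(u+1)^p$ maps $\tau$. There are at most $(u+1)^p$ partitions of $\Delta$. Each vertex of $\Delta$ has at most $4^c$ choices of parents and bidirected neighbors within its part. Hence
$$\log|\mathcal H_{k,c}|\le p\log32+2p\log(1+u)+cu\log4\le14\Psi.\qquad\square$$

**Proof of Theorem 3.2.** We use Theorem A of [13]. For squared loss, with labels and dictionary in $[-1,1]$ and a large enough universal $\beta$, it states that the aggregate in Step 3 satisfies
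$$\mathbb ER_Q(\tilde h)\le\min_h\Big[R_Q(h)+\frac\beta n\log\frac1{\pi(h)}\Big].\tag{7}$$
The same bound holds for $R_Q(\tilde h)$ with probability $1-\alpha$ after adding $2\beta\log(1/\alpha)/n$. For $h\in\mathcal H_{k,c}$ we have $\log(1/\pi(h))\le14\Psi+k+c\le16\Psi$. Finally, the regret never exceeds $4$. $\square$

**Proof of Proposition 3.3.** There are at most $6^{\binom{d+1}2}2^d$ diagrams. Run $\mathcal A$ with each of them. Conditionally on the outputs, apply (7) with the uniform prior to the $n$ fresh samples. $\square$

### A.2 Reduction to testing

A *hard family of size $N\ge2$* provides, for each $\rho\in(0,1/4]$, problems $\lambda=1,\dots,N$ such that:

- **(H1)** $P$, $S$ and $Q_X$ are common, and each $h_{Q_\lambda}$ is an identified surgery predictor.
- **(H2)** $|Q_\lambda-Q_0|\le3\rho\,Q_0$ pointwise, for some distribution $Q_0$.
- **(H3)** $\|h_{Q_\lambda}-h_{Q_{\lambda'}}\|^2_{L^2(Q_X)}\ge\rho^2/12$ for $\lambda\ne\lambda'$.

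Unless stated otherwise, $Q_0=P$.

**Lemma A.1.** Take $\rho^2=\min\{1/16,\log N/(36n)\}$. Every learner with $b\le\frac14\log_2N$ bits of advice has expected excess risk $\gtrsim\min\{1,\log(N)/n\}$ on some member of a hard family.

*Proof.* We bound the average over $\lambda$, so we may fix the learner's internal randomness. Let $\Omega_\lambda$ be the set of samples on which the learner, given the advice for $\lambda$, has $\mathcal E_{Q_\lambda}(\hat h)<\rho^2/48$. By (H3), sets that correspond to the same advice are disjoint. Thus $\sum_\lambda Q_0^n(\Omega_\lambda)\le2^b\le N^{1/4}$.

By (H2), $\mathbb E_{Q_0^n}(Q_\lambda^n/Q_0^n)^2\le(1+9\rho^2)^n\le N^{1/4}$. Two applications of Cauchy–Schwarz give
$$\frac1N\sum_\lambda Q^n_\lambda(\Omega_\lambda)\le\Big(\frac{N^{1/4}}N\sum_\lambda Q_0^n(\Omega_\lambda)\Big)^{1/2}\le N^{-1/4}\le2^{-1/4}.$$
The average excess risk is therefore at least $(1-2^{-1/4})\rho^2/48$. $\square$

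### A.3 The quadratic construction

**Lemma A.2.** Let $\ell$ and $m$ be powers of two. There is a hard family with $\log N\ge\ell m^2/8$, at most $5\ell m$ features, $\ell$ shifted variables, and districts of size at most $4m$.

*Proof.* Take $\ell$ blocks. Each has its own features $M$, $W\in\{\pm1\}^m$ and $(Z_i,T_i)_{i\in[m]}$. Each also has its own seed for $W$, exogenous coins $U,(U_i',K_i)_{i\in[m]}$, and sets $I_1,\dots,I_m\subseteq[m]$.

The label $Y$ is a coin. A context $J$, uniform on $[\ell]\times[m]$, is encoded by $\log_2(\ell m)$ observed coins that are parents of all block variables. When $J=(j,i)$, the variables $M,W,Z_i,T_i$ of block $j$ follow (3) with $I_i,U,U_i',K_i$. Every other block variable is then a fresh coin. The target replaces each $M$ by a fresh coin. There are $\ell(3m+1)+\log_2(\ell m)\le5\ell m$ features.

*Identification.* Each block is a union of districts. Its internal directed edges are $M\to Z_i\to T_i$ and $W_{I_i}\to T_i$. The only bidirected neighbor of $T_i$ is $M$, and those of $Z_i$ are the $W_l$ with $l\notin I_i$. The relevant districts for the full surgery predictor are therefore $\{Y\}$ and the singletons $\{T_i\}$. The set $\{M,Z_i,T_i\}\cup W_{I_i}$ is ancestral in its block, and (6) continues from there to $\{T_i\}$.

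*Distributions.* By (4) and (5), in context $(j,i)$ the source density is $1+yt_ig(w)$ and the target density is $1+yt_ig_{I_i}(w)$, using the variables of block $j$. This gives (H1). Also $|Q/P-1|\le2\rho/(1-\rho)\le3\rho$, which is (H2).

*Separation.* Let $\Sigma=\sum_lW_l$. Hölder's inequality gives $(\mathbb E|\Sigma|)^2\ge(\mathbb E\Sigma^2)^3/\mathbb E\Sigma^4\ge m/3$. By symmetry, $\mathbb E[gW_l]=\rho\,\mathbb E|\Sigma|/m\ge\rho/\sqrt{3m}$. Since $\mathbb E[g_IW_l]=\mathbb E[gW_l]\mathbf 1\{l\in I\}$, Bessel's inequality yields
$$\|g_I-g_{I'}\|^2\ge\frac{\rho^2\,|I\triangle I'|}{3m}.$$

Encode the $\ell m$ sets by a binary string of length $\ell m^2$. By Hoeffding's inequality, a Hamming ball of radius $\ell m^2/4$ contains at most a fraction $e^{-\ell m^2/8}$ of all strings. Greedy selection gives at least $e^{\ell m^2/8}$ strings whose pairwise distances exceed this radius. Averaging the last display over the $\ell m$ contexts gives (H3). $\square$

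### A.4 The nested construction

Write $\chi_p(w)=\prod_{l\in p}w_l$. A *sharing scheme* with $r$ levels, $m$ shares and size $N$ consists of laws $\mu_1,\dots,\mu_r$ of $(W,Y)\in\{\pm1\}^{m+1}$ and $N$ chains $I_1\subseteq\dots\subseteq I_r\subseteq[m]$, such that:

- **(S1)** For each chain and each $i$, under $\mu_i$ the vector $W_{I_i}$ is uniform, and $Y=\chi_{p_i}(W)$ for some $p_i\subseteq I_i$.
- **(S2)** Two different chains have $p_i\ne p_i'$ for at least $r/4$ values of $i$.

The simplest example is the *pair scheme*. It has one level, $2m$ shares and size $2^m$. Its law has $W_{j,0}=W_{j,1}$, independent coins across $j\in[m]$, and $Y=\prod_jW_{j,0}$. Its sets are $p=I_a=\{(j,a_j):j\in[m]\}$ for $a\in\{0,1\}^m$.

**Lemma A.3.** There is a universal $r_0$ such that, if $r\ge r_0$ and $m$ is a positive multiple of $r+1$, there is a sharing scheme with $r$ levels, $m$ shares and size at least $(r+1)^{m/4}$.

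*Proof.* Put $s=m/(r+1)$ and consider all chains with $|I_i|=is$. Their number is $N_0=m!/(s!)^{r+1}\ge((r+1)/e)^m$.

For each $i$, draw independent uniform vectors $a_{i,0},\dots,a_{i,m}\in\mathbb F_2^{is}$. Let $\mu_i$ be the law of $W_l=(-1)^{\langle a_{i,l},\zeta\rangle}$ and $Y=(-1)^{\langle a_{i,0},\zeta\rangle}$ for uniform $\zeta\in\mathbb F_2^{is}$.

Call a chain *good* if $(a_{i,l})_{l\in I_i}$ is a basis for every $i$. This has probability at least $4^{-r}$, because $\prod_{j\ge1}(1-2^{-j})>1/4$. A good chain satisfies (S1), with $p_i$ the support of $a_{i,0}$ in that basis. Conditionally on the vectors $a_{i,l}$ with $l\ge1$, the $p_i$ are independent uniform subsets of the $I_i$.

Two distinct good chains *clash* if $p_i=p_i'$ on a set $\mathcal L$ of at least $3r/4$ levels. Fix $\mathcal L$ and the first chain. Put $\kappa_l=|\{i\in\mathcal L:l\notin I_i\}|$, and define $\kappa'$ likewise. A clash on $\mathcal L$ forces $p_i\subseteq I_i'$ for $i\in\mathcal L$. Its probability is thus at most
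$$\prod_{i\in\mathcal L}2^{-|I_i\triangle I_i'|/2}=\prod_{l=1}^m2^{-|\kappa_l-\kappa_l'|/2},$$
where the equality uses nestedness. The sum of the right-hand side over $\kappa'\in\mathbb Z^m$ is at most $6^m$.

The vector $\kappa'$ determines $I_i'$ for $i\in\mathcal L$. With $I'_0=\emptyset$ and $I'_{r+1}=[m]$, it therefore determines all but at most $2(r-|\mathcal L|)\le r/2$ of the layers $I'_j\setminus I'_{j-1}$. The undetermined layers contain at most $m/2$ elements, so at most $(r+1)^{m/2}$ chains share one $\kappa'$. Summing over $\mathcal L$ and the first chain, the expected number of clashing pairs is at most $N_0D$, where $D=2^r6^m(r+1)^{m/2}$.

Now keep each good chain independently with probability $\theta=4^{-r}/(2D)$, and delete one chain from every surviving clash. The remaining chains satisfy (S2). Since $r\le m$, their expected number is at least
$$\theta4^{-r}N_0-\theta^2N_0D=\frac{16^{-r}N_0}{4D}\ge\frac14\Big(\frac{\sqrt{r+1}}{192e}\Big)^m.$$
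This is at least $(r+1)^{m/4}$ once $r$ exceeds a universal constant. $\square$

**Lemma A.4.** Suppose a sharing scheme has $r$ levels, $m$ shares and size $N\ge2$, where $r$ is a power of two. Then there are hard families of size $N$ with

(i) $m+r+\log_2r$ features, $r$ shifted variables and no bidirected edges;

(ii) one more feature, a single shifted variable and districts of size at most $r+1$.

*Proof.* (i) The features are $W$, flags $F_1,\dots,F_r$, and a context $J\in[r]$ encoded in binary. Identify $\mu_i$ with its density. On $\{J=i\}$, let the source have density
$$1+\rho(1-f_i)\big(\mu_i(w,y)-1\big)\ \ge\ 1/2.$$
Given a chain, order the variables as
$$J,\ Y,\ W_{I_1},\ F_1,\ W_{I_2\setminus I_1},\ F_2,\ \dots,\ F_r,\ W_{[m]\setminus I_r}.$$
Generate each variable from its $P$-conditional given its predecessors, with independent noise. The target replaces all flags by fresh coins. Every district is a singleton, so $h_Q$ is identified.

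Fix $J=i$ and put $\sigma=y\chi_{p_i}(w)$. The flags other than $F_i$ are coins independent of everything else. By (S1), the source density of $(W_{I_i},Y,F_i)$ is $1+\rho(1-f_i)\sigma$. Dividing out the mechanism of $F_i$ gives
$$\frac QP=\frac{1+\rho\sigma}{1+\rho(1-f_i)\sigma}.\tag{8}$$
Thus $|Q/P-1|\le2\rho$, which gives (H2).

On $\{f_i=1\}$, the target density is $1+\rho\sigma$. There the feature density is $1$ and $h_Q=\rho\chi_{p_i}$. On $\{f_i=-1\}$, since $\sigma=1$ on the support of $\mu_i$, the target density is
$$(1-2\rho)\frac{1+\rho\sigma}{1+2\rho\sigma}+2\rho\,\mu_i(w,y)\,\frac{1+\rho}{1+2\rho}.$$
As $y$ varies, $\sigma$ takes each sign once. The average over $y$ therefore does not depend on the chain, which proves (H1).

Distinct parities are orthonormal. By (S2), the event $\{F_J=1\}$ alone contributes at least $\frac12\cdot\frac14\cdot2\rho^2$ to each squared distance, which proves (H3).

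(ii) Add an independent coin $M$ to the source, and record $T_j=MF_j$ in place of $F_j$. Put $M$ first in the order and each $T_j$ in the position of $F_j$. Set $M=U$ for an exogenous $U$. Generate the other variables from their conditionals as before, except that the $T_j$ read $U$ instead of $M$. The target replaces $M$ by a fresh coin.

The only district that is not a singleton is $\Delta=\{M,T_1,\dots,T_r\}$. The vertex $M$ has no child in $\Delta$, so $\Delta\setminus\{M\}$ is reachable and $h_Q$ is identified. In context $i$, writing $f_i$ for the product of the values of $M$ and $T_i$, Lemma 2.1 gives
$$q_\Delta=2^{-r-1}\,\frac{1+\rho(1-f_i)\sigma}{1+\rho\sigma},\qquad q_{\Delta\setminus\{M\}}=2^{-r}.$$
Hence $Q=\frac12q_{\Delta\setminus\{M\}}P/q_\Delta$ again satisfies (8), and the verification in (i) applies. $\square$

### A.5 Proof of Theorem 3.4

Unused features are filled with isolated coins. All the families above use coin interventions and have $Q_0=P$. By Lemma A.1, it suffices to find one with $\log N\gtrsim d\log(1+u)$ and one with $\log N\gtrsim cu$, and to take the larger.

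*Bounded parameters.* The pair scheme with $\lfloor(d-1)/2\rfloor$ pairs and Lemma A.4(i) give $\log N\gtrsim d$, with one shift and no confounding. This covers the first term when $k$ and $c$ are bounded, and the second term when $c$ is bounded.

*The first term.* Let $r$ be the largest power of two not exceeding $\max\{k,c-1\}/6$. By the previous paragraph we may assume that $r$ exists and is at least $r_0$. Since $r\le d/6$, there is a multiple $m$ of $r+1$ in $[d/3,2d/3]$, and $m+r+\log_2r+1\le d$.

Apply Lemma A.3. Then apply Lemma A.4(i) if $r\le k$, and Lemma A.4(ii) otherwise, in which case $r+1\le c$. Since $u\le kc\le(12(r+1))^2$, we obtain
$$\log N\ge\frac d{12}\log(r+1)\gtrsim d\log(1+u).$$

*The second term.* We may assume $c\ge6$. Let $m$ be the largest power of two not exceeding $c/6$, so that $5m\le c-1\le d$. Let $\ell$ be the largest power of two not exceeding $\min\{k,d/(5m)\}$. Lemma A.2 gives
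$$\log N\ge\frac{\ell m^2}8\gtrsim\min\{kc^2,dc\}\gtrsim cu.\qquad\square$$

### A.6 Proof of Proposition 3.6

We modify each family so that its common source has no conditional independence at all. By the global Markov property, the graphs then have no separations. So they are Markov equivalent, and the source is faithful to each. We may clip every learner to $[-1,1]$.

**Nested families.** The recipes in Lemma A.4 generate any positive source, with the same districts and the same identification argument. Each target depends continuously on the source. The positive laws that satisfy some conditional independence form a null set, so we can move $P$ off this set by an arbitrarily small amount. For fixed $n$, this changes expected excess risks by an arbitrarily small amount, uniformly over learners.

**Quadratic family.** Use at most half of the features for Lemma A.2. We may assume that $d$ is large and $m\ge32$, since otherwise $c$ is bounded and the pair scheme suffices.

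Restrict the packing to strings for which $I_i\not\subseteq I_j$ whenever $i\ne j$ index the same block. These form a fraction at least $(1-m^2(3/4)^m)^\ell\ge2^{-\ell}$ of all strings, so still $\log N\gtrsim\ell m^2$.

Within each block, add the edges $Z_i\leftrightarrow Z_j$, and $W_l\to Z_i$ for $l\in I_i$. Join any two variables that are not in a common block by a directed edge. Orient these edges by an order that lists the bits of $J$, then all $M$, all $W$, all $Z$, the label, and all $T$. The relevant districts are unchanged and (6) remains valid.

We claim that, for any two variables, the enlarged graph can generate the law in which these two are coins with correlation $1/2$ and all others are independent coins. For adjacent variables this is immediate. The nonadjacent pairs lie in one block and are of three types, which we treat by the method of [16].

For $(T_i,T_j)$, choose $l\in I_i\setminus I_j$ and fresh exogenous coins $\varepsilon_1,\dots,\varepsilon_4$, and set
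$$M=\varepsilon_1\varepsilon_2\varepsilon_4,\quad Z_j=M\varepsilon_3,\quad W_l=\varepsilon_1\varepsilon_3,\quad T_j=Z_j\varepsilon_2,\quad T_i=W_l\varepsilon_4.$$
Each coin is shared along an existing bidirected edge. We have $T_i=T_j$, and $M,Z_j,W_l,T_j$ are independent coins. For $(T_i,Z_j)$, set $\varepsilon_2=1$ and omit the equation for $T_j$. For $(T_j,W_l)$ with $l\notin I_j$, set $\varepsilon_4=1$ and omit the equation for $T_i$. In each case, flipping one $T$-variable of the pair with probability $1/4$ proves the claim.

Now add $O(\log d)$ new observed bits. They are completely connected by directed edges, are parents of all old variables, and have joint law $\nu$. Their value selects the model that the old variables follow:

- One string of even parity selects the original model.
- For each pair of old variables, one even string selects the correlated law above.
- For each old variable, one even string gives it mean $1/2$ and makes the others independent coins.
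- All remaining strings select the uniform law.

The resulting source is common to the family, linear in $\nu$, and positive whenever $\nu$ is. A conditional independence between two variables is a system of polynomial equations in $\nu$, and each such system fails for some $\nu$:

- For two old variables, put all the mass on their string.
- For an old variable and a new bit, split the mass between the variable's string and its neighbor across that bit.
- For two new bits, split the mass between two odd strings that differ in exactly those bits.

Hence almost every $\nu$ gives a source with no conditional independence. Choose a positive such $\nu$ that selects the original model with probability at least $1-\eta$. The target sample is then within total variation $n\eta$ of the original one. The excess risk is at least $1-\eta$ times that of the predictor restricted to the original context. Taking $\eta$ small proves the bound. $\square$

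### A.7 Proof of Theorem 4.1

**(a)** The upper bound is (7) applied to the $2^d$ subset models. For the lower bounds, write $\chi_a=\chi_{I_a}$ with $I_a$ as in the pair scheme.

*No confounding.* Apply Lemma A.4(i) to the pair scheme, but let the target set $F_1=1$. Then $W$ is uniform under $Q$ and $h_Q=\rho\chi_a$. The variables $(W_{I_a},Y)$ precede $F_1$, so their law is unchanged and $h_Q$ is an invariant subset model. This is a hard family of size $2^m$, with $Q_0$ uniform on $\{f_1=1\}$.

*Degree four.* Use the $4m+2$ features $M$, $Z$ and $(H_j,E_j,W_{j,0},W_{j,1})_{j\in[m]}$. Take exogenous coins $U,U',K$ and $(K_j,K_j')_{j\in[m]}$, and put $\xi=UU'$. Given $a\in\{0,1\}^m$, let each $W_{j,a_j}$ be a fresh coin, and set
$$
\begin{aligned}
&M=UK,&&Z=MU',\\
&H_1=UU'K_1,&&H_j=H_{j-1}K_{j-1}K_j,\\
&E_1=W_{1,a_1}K_1',&&E_j=E_{j-1}K'_{j-1}K_j'W_{j,a_j}.
\end{aligned}
$$
Then $H_jK_j=\xi$ and $E_mK_m'=\chi_a(W)$. Let $W_{j,1-a_j}$ copy $W_{j,a_j}$ if $H_jK_j=-1$, and be a fresh coin otherwise. Let $Y$ have mean $\rho(1-ZK)E_mK_m'$. Each $H_j$ has at most four neighbors, and every other vertex has at most three. The target replaces $M$ by a fresh coin.

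In the source, $M$, $Z$, $\xi$ and all the $H_j,E_j$ are independent coins, independent of the private noise of $W$ and $Y$, and $ZK=\xi$. In the target, the same holds except that $ZK$ is a further independent coin. In both domains, $(M,Z,H,E)$ is therefore uniform and independent of $(W,Y)$.

Put $\phi(w)=2^m\mathbf 1\{w_{j,0}=w_{j,1}\text{ for all }j\}$. The source and target densities of $(W,Y)$ are
$$\tfrac12+\tfrac12\phi(w)\big(1+2\rho y\chi_a(w)\big)\qquad\text{and}\qquad\tfrac12\big(1+\phi(w)\big)\big(1+\rho y\chi_a(w)\big).\tag{9}$$
All $\chi_a$ agree on the support of $\phi$, so the source is common. From (9), $Q_X$ is common and has density at least $1/2$. Moreover $|Q/P-1|\le2\rho$, and $h_Q=\rho\chi_a=h_{I_a,P}$ is invariant. Distinct target predictors are at squared distance at least $\rho^2$.

The only relevant district is $D=\{Y,E_1,\dots,E_m\}$. It is reached through the ancestral set $D\cup\{M,Z\}\cup W_{I_a}$ and then the district $D\cup\{M\}$, in which $D$ is ancestral. So this is a hard family of size $2^m$.

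In both cases we can take $m\gtrsim d$, and Lemma A.1 gives the bound.

**(b)** Take $\rho=1/4$ in these two families. Their sources are explicit and do not depend on $a$. Given an LPN sample $(\omega,\eta)$, draw coins $W_{j,0}$ and set $W_{j,1}=W_{j,0}\omega_j$ and $Y=\eta\prod_jW_{j,0}$. Then $W$ is uniform and $\mathbb E[Y\mid W]=\chi_a(W)/4$. Together with $F_1=1$, this simulates the unconfounded target.

For the target in (9), use such a sample with probability $1/2$. Otherwise draw $W$ from $\phi$, where $\chi_a$ is known, and draw $Y$ with mean $\chi_a(W)/4$. The remaining features are independent coins.

Suppose the learner has expected regret at most $1/512$. With probability at least $1/2$ its excess risk is at most $1/256$. A sign error costs at least $1/16$, so $\mathrm{sign}(\hat h)$ then differs from $\chi_a$ on at most $1/8$ of the uniform inputs, with $f_1=1$ in the unconfounded case.

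Flipping $w_{j,1}$ in a uniform input therefore changes $\mathrm{sign}(\hat h)$ with probability at least $3/4$ if $a_j=1$, and at most $1/4$ if $a_j=0$. Polynomially many evaluations recover $a$ with probability at least $2/3$. The overall success probability is at least $1/3$, which contradicts the LPN assumption.

**(c)** If $S=\{s\}$ and there are no bidirected edges, then $q_{V\setminus S}=P(v)/P(v_s\mid v_{\mathrm{pa}(s)})$. The full surgery predictor is thus determined by $P$, $s$ and $\mathrm{pa}(s)$. There are at most $(d+2)^{\delta+1}$ choices, and (7) completes the proof. $\square$
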